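# Optimizing Nonlinear Functions of the Value Function in Tabular and Linear MDPs: NP-Hard Without Memory, Polynomial Time from a Single Sample Path with It

Claude

*Autonomous unpublished manuscript*

## Abstract

Joseph and Bhatnagar proposed to control a Markov decision process (MDP) by maximizing the steady-state mean of a nonlinear function $L$ of the value function, using one sample path of a behaviour policy. Their search over stationary policies has an asymptotic guarantee for a surrogate objective. We study the true objective.

Over stationary policies, it is NP-hard to approximate for every fixed non-affine Lipschitz $L$ and every fixed rational discount factor. Memory removes this hardness. For a Lipschitz function of a fixed number $q$ of value functions, our algorithm reads the path once. It returns a controller with $O(\epsilon^{-q/2})$ memory states that is within $\epsilon$ of the best history-dependent policy. We assume a linear (for example, tabular) MDP of bounded span, and a mixing behaviour policy that covers the features. The cost is polynomial in these parameters, the number of actions, the discount horizon and $1/\epsilon$. It does not otherwise depend on the number of states.

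The exponent $q/2$ is optimal. With a small constant times $\epsilon^{-q/2}$ memory states, it is NP-hard even to come within $\epsilon$ of the best stationary policy. The hardness for stationary policies and the polynomial cost, without the memory count, also hold when the value function is projected on a fixed number of well-conditioned features.

## 1 Summary of Notation

For a random sequence $(X_t)$, we write $\langle X_t\rangle_n=\frac1n\sum_{t<n}\mathbb E X_t$. The *span* of a function is its maximum minus its minimum. For vectors, $\|\cdot\|$ is the Euclidean norm. For functions, $\|\cdot\|_\infty$ is the supremum norm. A *net of radius* $\Delta$ in a set is a finite subset within distance $\Delta$ of each of its points. Ties in maximizations are broken by a fixed rule. Throughout, $\gamma\in(0,1)$ is the discount factor and
$$Z=1/(1-\gamma).$$

## 2 Introduction and Preliminaries

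We consider an MDP with finite state and action spaces $\mathbb S,\mathbb A$, transition kernel $P$, and a vector of rewards $r(s,a)\in[0,1]^q$. The number $q$ is fixed.

A *policy* is a process of states and actions together with a filtration $(\mathcal F_t)$. We require that $s_t$ is $\mathcal F_t$-measurable, that $a_t$ is $\mathcal F_{t+1}$-measurable, and that $s_{t+1}$ has law $P(s_t,a_t,\cdot)$ given $\mathcal F_t$ and $a_t$. Thus $\mathcal F_t$ is what the agent knows before drawing $a_t$, and it may include private randomization. With $r_t=r(s_t,a_t)$, the normalized value at time $t$ is
$$V_t=(1-\gamma)\,\mathbb E\Big[\sum_{j\ge0}\gamma^j r_{t+j}\,\Big|\,\mathcal F_t\Big]\in[0,1]^q .$$
It satisfies
$$V_t=\mathbb E[(1-\gamma)r_t+\gamma V_{t+1}\mid\mathcal F_t].\tag{1}$$

A *controller with $m$ memory states* keeps an index $i_t\in\{1,\dots,m\}$. It draws $a_t$ from a law determined by $(s_t,i_t)$. It then draws $i_{t+1}$ from a law determined by $(s_t,i_t,a_t,s_{t+1})$. Its value is a function of the state and the memory, $V_t=V^\pi(s_t,i_t)$. Stationary randomized policies are the case $m=1$.

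### 2.1 The Control Problem of Interest

**Problem Statement.** Given a performance function $L(s,v)$, maximize
$$J(\pi)=\liminf_{n\to\infty}\,\langle L(s_t,V_t)\rangle_n .\tag{2}$$
Let $J^*$ be the supremum of the corresponding $\limsup$ over all policies and initial states. For an ergodic stationary policy with stationary distribution $\nu_\pi$, we have $J(\pi)=\mathbb E_{\nu_\pi}[L(s,V^\pi(s))]$.

Joseph and Bhatnagar [1] take $q=1$ and replace the value function by its projection on prediction features $\phi(s)\in\mathbb R^k$. For a general policy, let $x_n$ minimize $\langle (V_t-x^\top\phi(s_t))^2\rangle_n$, and put
$$J_\phi(\pi)=\liminf_{n\to\infty}\,\langle L(s_t,x_n^\top\phi(s_t))\rangle_n .\tag{3}$$
For ergodic stationary policies, (3) is their objective, with $L$ acting state by state as it does in their algorithm. We treat both (2) and (3).

⊛ **Assumption (A1).** $|L|\le q$, and $|L(s,v)-L(s,v')|\le\|v-v'\|_1$. No convexity or monotonicity is required.

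⊛ **Assumption (A2).** There is $D\ge1$ with the following property. For every reward $f:\mathbb S\to[0,1]$ and every $\beta\in(0,1)$, the optimal unnormalized $\beta$-discounted value function has span at most $D$.

This holds if the MDP is communicating with diameter at most $D$. It also holds if any two rows of $P$ are within total variation distance $1-1/D$.

⊛ **Assumption (A3).** The MDP is linear [2] in known features $\psi(s,a)\in\mathbb R^d$ with $\|\psi\|\le1$. That is, each coordinate of $r$, and each function $(s,a)\mapsto\sum_{s'}P(s,a,s')f(s')$, is a linear function of $\psi(s,a)$.

⊛ **Assumption (A4).** The data are one path of a stationary behaviour policy. From every initial pair, the law of $(s_t,a_t)$ is within total variation distance $2^{-\lfloor t/\tau\rfloor}$ of a stationary law $\nu_b$. Moreover, $\Sigma=\mathbb E_{\nu_b}[\psi\psi^\top]\succeq\kappa I$ with $\kappa>0$.

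The bounds $D,\tau,\kappa$ are known, and the behaviour probabilities need not be. Under the ergodicity and full-support assumptions of [1], (A2)–(A4) hold with finite constants for the tabular features, where $d=|\mathbb S||\mathbb A|$.

### 2.2 Motivation and Earlier Work

The authors of [1] observe that policy iteration and Q-learning do not accommodate their objective, and that its landscape has many local optima. They therefore run a cross entropy search over Gibbs policies. Their convergence theorem is asymptotic. It concerns a surrogate in which the stationary distribution of the behaviour policy replaces that of the target policy. This leaves open whether the true objective can be maximized efficiently, even with a known model.

Other nonlinear objectives behave differently. Stationary policies suffice for functions of the expected occupation measure [3]. Functions of the empirical occupation measure of one trial need memory, and optimizing them is NP-hard [4, 5]. For (2), we will see that the stationary problem is hard and the problem with memory is easy. Hardness for memoryless policies under partial observation is classical [6], but here the state is fully observed.

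Carrying a *promised value* as a state variable is an idea from dynamic contract theory [7, 8]. So are lotteries over promises [9] and the use of multipliers to select them [10]. Promised values have been used for planning under constraints in known finite models [11, 12]. We borrow these ideas. The contributions here are the off-policy algorithm for (2) and (3), the tight bound on memory, and the hardness theorems.

**Goal of the Paper.** *To decide when (2) and (3) can be globally maximized in polynomial time from a single sample path.*

- Under (A1)–(A4), Theorem 1 maximizes (2) to accuracy $\epsilon$ at polynomial cost. It uses $O(\epsilon^{-q/2})$ memory states for fixed $\gamma$.
- Theorem 2 gives polynomial cost for (3) when $k$ is fixed and the prediction features are well conditioned under every policy.
- Theorem 3 shows that the exponent $q/2$ is optimal, both unconditionally and in the sense of NP-hardness.
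- Theorem 4 shows that, over stationary policies, both objectives are NP-hard to approximate for every non-affine Lipschitz $L$.

## 3 Proposed Algorithm

At each step, our controller announces a promise $v_t$, intended to equal $V_t$. It earns $L(s_t,v_t)$ and pays a penalty for violating (1). We first show that this penalized problem certifies the original one. We then reduce it to a small linear program per state and estimate the coefficients from the path.

### 3.1 An Optimality Equation

Let $\mathbb V$ be a net of $\ell_1$-radius $\Delta$ in $[0,1]^q$. A *plan* $p$ at state $s$ is a law of $(a,s',v')\in\mathbb A\times\mathbb S\times\mathbb V$ under which $s'$ has law $P(s,a,\cdot)$ given $a$. For $U:\mathbb S\times\mathbb V\to\mathbb R$, define
$$e(s,v,p)=\big\|\mathbb E_p[(1-\gamma)r(s,a)+\gamma v']-v\big\|_1,$$
$$B_U(s,v,p)=L(s,v)-Z\,e(s,v,p)+\mathbb E_p\,U(s',v'),$$
$$TU(s,v)=\max_p B_U(s,v,p).$$
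The operator $T$ is nonexpansive in the supremum norm.

**Lemma 1.** *Let $g\in\mathbb R$.*

*(i) If $TU\le U+g$, then $J^*\le g+3Z\Delta$.*

*(ii) Let $\mathbb V(s)\subseteq\mathbb V$ be nonempty sets of size at most $m$. Suppose that for each $s$ and $v\in\mathbb V(s)$ we are given a plan $p$ with $v'\in\mathbb V(s')$ almost surely and $B_U(s,v,p)\ge U(s,v)+g$. Then following these plans is a controller with $m$ memory states, and it has $J\ge g$ from every initial state.*

*Proof.* (i) Take any policy, and let $v_t\in\mathbb V$ be nearest to $V_t$. The conditional law of $(a_t,s_{t+1},v_{t+1})$ given $\mathcal F_t$ is a plan. By (1), its residual $e$ is at most $2\Delta$. Hence
$$L(s_t,V_t)-\Delta-2Z\Delta+\mathbb E[U(s_{t+1},v_{t+1})\mid\mathcal F_t]\le U(s_t,v_t)+g .$$
Take expectations and average over $t$. The terms in $U$ telescope.

(ii) The memory is the index of $v_t$ in $\mathbb V(s_t)$. Put
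$$e_t=\big\|\mathbb E[(1-\gamma)r_t+\gamma v_{t+1}\mid\mathcal F_t]-v_t\big\|_1 .$$
By (1), $\mathbb E\|V_t-v_t\|_1\le\mathbb E e_t+\gamma\,\mathbb E\|V_{t+1}-v_{t+1}\|_1$. Averaging gives
$$\langle\|V_t-v_t\|_1\rangle_n\le Z\langle e_t\rangle_n+Zq/n .\tag{4}$$
This inequality holds for any policy and any adapted sequence $v_t\in[0,1]^q$.

Telescoping the hypothesis gives
$$\langle L(s_t,v_t)-Ze_t\rangle_n\ge g-2\|U\|_\infty/n .\tag{5}$$
Combine (4), (5) and (A1). ∎

The next lemma provides approximate solutions of the optimality equation $TU=U+g$. For $\beta\in(0,1)$, let $U_\beta$ be the fixed point of the $\beta$-contraction $U\mapsto T(\beta U)$.

**Lemma 2.** *Under (A1) and (A2), $\|U_\beta\|_\infty\le 2qZ/(1-\beta)$, and the span of $U_\beta$ is at most $H:=5qZD$.*

*Proof.* The first bound follows from $\|T0\|_\infty\le q+qZ\le2qZ$.

For the second, put $\bar U(s)=\max_vU_\beta(s,v)$ and
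$$f(s)=\bar U(s)-\beta\max_a\sum_{s'}P(s,a,s')\bar U(s').$$
Dropping the penalty shows that $f\le q$. Now take the plan that plays a maximizing action and selects $v'$ to attain $\bar U(s')$. It shows that $f\ge-q-qZ$. So $f$ has span at most $3qZ$.

By the definition of $f$, the function $\bar U$ is the optimal $\beta$-discounted value function for the reward $f$. By (A2), its span is at most $3qZD$. Finally, $U_\beta(s,\cdot)$ is $(1+Z)$-Lipschitz in $\ell_1$, so its span is at most $2qZ$. ∎

### 3.2 Choice of the Memory States

A plan specifies a promise for every possible next state, so it cannot be stored when $\mathbb S$ is large. We replace it by a multiplier that selects the promise after the next state is seen.

Let $\mathbb Y$ be a net of $\ell_1$-radius $\eta$ in $[-Z,Z]^q$. A *$\rho$-selector* for $U$ is a map $\sigma:\mathbb S\times\mathbb Y\to\mathbb V$ such that
$$U(s,\sigma(s,y))+\gamma y^\top\sigma(s,y)\ge\max_{v\in\mathbb V}\{U(s,v)+\gamma y^\top v\}-\rho .$$
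Given $\sigma$, define
$$u(s,a,y)=(1-\gamma)r(s,a)+\gamma\,\mathbb E[\sigma(s',y)\mid s,a],$$
$$R(s,a,y)=\mathbb E[U(s',\sigma(s',y))\mid s,a].$$
A law $\xi$ on $\mathbb A\times\mathbb Y$ defines a plan: draw $(a,y)$ from $\xi$, observe $s'$, and set $v'=\sigma(s',y)$. The best value of $B_U$ over these plans is
$$T_\sigma(s,v)=L(s,v)+\max_\xi\big\{\mathbb E_\xi R(s,a,y)-Z\|\mathbb E_\xi u(s,a,y)-v\|_1\big\}.\tag{6}$$
This is a linear program with $O(q)$ constraints besides nonnegativity.

**Lemma 3.** $TU-\rho-\eta\le T_\sigma\le TU$.

*Proof.* The upper bound holds because each $\xi$ defines a plan. For the lower bound, the minimax theorem gives $x\in[-Z,Z]^q$ with
$$T_\sigma(s,v)=L(s,v)+\max_{a,y}\{R(s,a,y)+x^\top(u(s,a,y)-v)\}.$$
Choose $y\in\mathbb Y$ with $\|x-y\|_1\le\eta$. For all $s'$ and $v'$,
$$U(s',v')+\gamma x^\top v'\le U(s',\sigma(s',y))+\gamma x^\top\sigma(s',y)+\rho+\eta .$$
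Since $-Z\|z\|_1\le x^\top z$ for every vector $z$, every plan $p$ satisfies
$$B_U(s,v,p)\le L(s,v)+\mathbb E_p\big[U(s',v')+x^\top((1-\gamma)r(s,a)+\gamma v'-v)\big]\le T_\sigma(s,v)+\rho+\eta .\qquad∎$$

The net $\mathbb V$ will have order $\epsilon^{-q}$ points. Only about the square root of that number are needed at any one state, although $L$ need be neither smooth nor concave. The argument is a form of Dudley's approximation of convex bodies by polytopes [13].

**Lemma 4.** *For every $U$ and $\rho>0$, there is a $\rho$-selector with*
$$|\sigma(s,\mathbb Y)|\le\Big\lceil\tfrac32\sqrt{qZ/\rho}\,\Big\rceil^{q}\quad\text{for all }s.$$
*The map $\sigma(s,\cdot)$ is computed from $U(s,\cdot)$ alone.*

*Proof.* Fix $s$, and let $v(y)$ be the exact maximizer of $U(s,v)+\gamma y^\top v$. The point $z(y)=\gamma y/Z+v(y)$ lies in $[-1,2]^q$. Divide this cube into the stated number of equal cells. Each has side at most $2\sqrt{\rho/(qZ)}$.

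For each occupied cell, pick one $y'$ with $z(y')$ in that cell. Set $\sigma(s,y)=v(y')$ for every $y$ whose point $z(y)$ lies in the same cell. Because $v(y')$ is optimal for $y'$, the loss at $y$ is at most
$$\gamma(y-y')^\top(v(y)-v(y'))\le\frac Z4\|z(y)-z(y')\|^2\le\rho .$$
The first inequality uses $4a^\top b\le\|a+b\|^2$. ∎

### 3.3 Estimation from the Sample Path

The coefficients $u$ and $R$ are one-step conditional expectations, so least squares can estimate them. The promises and multipliers are internal to the controller. One logged transition therefore serves for all of them, and no importance weights are needed.

Given an accuracy $\epsilon\in(0,1)$ and a failure probability $\alpha\in(0,1)$, set
$$\delta=\frac\epsilon{12},\qquad 1-\beta=\frac\delta H,\qquad\zeta=(1-\beta)\delta,\qquad\Delta=\frac\delta{3Z},\qquad\eta=\zeta,$$
$$b=\frac{5qZ}{1-\beta},\qquad\bar\jmath=\Big\lceil\frac1{1-\beta}\log\frac b\delta\Big\rceil .$$
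Take $\mathbb V$ and $\mathbb Y$ to be uniform grids. For a sufficiently large absolute constant $C$, put
$$N=\Big\lceil\frac C{\kappa^2}\Big(\tau^2+\frac{b^2}{\zeta^2}\Big)\log\frac{4(\bar\jmath+1)(q+1)|\mathbb Y|}{\alpha}\Big\rceil .$$

**Algorithm 1.** Set $U_0=0$. For $j=0,\dots,\bar\jmath$, do the following.

1. If $j<\bar\jmath$, let $\sigma_j$ be the exact selector for $\beta U_j$, with $\rho=0$. If $j=\bar\jmath$, use the selector of Lemma 4 for $\beta U_j$ with $\rho=\delta$.
2. Read the next $N$ transitions of the path. For each $y\in\mathbb Y$, regress
$$(1-\gamma)r_t+\gamma\sigma_j(s_{t+1},y)\qquad\text{and}\qquad\beta U_j(s_{t+1},\sigma_j(s_{t+1},y))$$
on $\psi(s_t,a_t)$ by least squares. Call the fitted functions $\hat u_j$ and $\hat R_j$.
3. Define $U_{j+1}$ by (6), with $\hat u_j,\hat R_j$ in place of $u,R$.

*Output* the following controller, whose promises at $s$ are $\mathbb V(s)=\sigma_{\bar\jmath}(s,\mathbb Y)$. At $(s,v)$, it computes a maximizer $\hat\xi$ of (6) with the last fitted functions, and draws $a$ from the marginal of $\hat\xi$. After observing $s'$, it draws $y$ from $\hat\xi(\cdot\mid a)$ and moves to the promise $\sigma_{\bar\jmath}(s',y)$.

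No function on $\mathbb S$ is ever tabulated. The values $U_{j+1}(s,\cdot)$ are computed on demand from the $(q+1)|\mathbb Y|$ weight vectors of stage $j$, by solving $|\mathbb V|$ linear programs. The regressions need only running sums. The algorithm stores these sums and the weights of two consecutive stages.

### 3.4 Convergence Analysis of Algorithm 1

We count an arithmetic operation, or an evaluation of $L$ or of a feature, as one step.

**Theorem 1.** *Assume (A1)–(A4). With probability at least $1-\alpha$, Algorithm 1 returns a controller $\hat\pi$ with at most*
$$m=\Big\lceil\sqrt{\frac{27q}{(1-\gamma)\epsilon}}\,\Big\rceil^{q}$$
*memory states, such that $J(\hat\pi)\ge J^*-\epsilon$ from every initial state.*

*It reads $(\bar\jmath+1)N$ transitions once. For fixed $q$, this number is polynomial in $D,\tau,1/\kappa,Z,1/\epsilon$ and $\log(1/\alpha)$. Its running time, its storage and the cost of one step of $\hat\pi$ are polynomial in these quantities, $d$ and $|\mathbb A|$.*

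*If the model is given as a table, the same guarantee holds deterministically under (A1) and (A2). The time is then polynomial in the input size, $D$, $Z$ and $1/\epsilon$.*

*Proof.* Call stage $j$ *accurate* if, for all $s,a,y$,
$$|\hat R_j-R_j|+Z\|\hat u_j-u_j\|_1\le\zeta,\tag{7}$$
where $u_j,R_j$ are the true coefficients for $\beta U_j$ and $\sigma_j$.

*Observation 1: accurate stages track $U_\beta$.* If stage $j<\bar\jmath$ is accurate, Lemma 3 gives $\|U_{j+1}-T(\beta U_j)\|_\infty\le2\zeta$. Therefore, if all stages before $j$ are accurate,
$$\|U_j-U_\beta\|_\infty\le\beta^j\|U_\beta\|_\infty+2\delta .\tag{8}$$
By Lemma 2, this implies $\|U_j\|_\infty\le b$. For $j=\bar\jmath$, the right side of (8) is at most $3\delta$.

*Observation 2: all stages are accurate with probability at least $1-\alpha$.* We use the following inequality of Pinelis [14]. If $X_1,\dots,X_N$ are martingale differences in a Hilbert space with $\|X_t\|\le c$, then
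$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|\ge x\Big)\le2e^{-x^2/(2Nc^2)} .$$

Condition on the path up to stage $j$, and suppose that the earlier stages are accurate. Index the new transitions from $0$, and write $\psi_t=\psi(s_t,a_t)$ and $\hat\Sigma=\frac1N\sum_{t<N}\psi_t\psi_t^\top$.

Let $P_b$ be the kernel of the state-action chain, and let $G=\sum_{i\ge0}P_b^i(\psi\psi^\top-\Sigma)$. By (A4), the Frobenius norm of $G$ is at most $4\tau$. Writing $G_t=G(s_t,a_t)$, we have
$$N(\hat\Sigma-\Sigma)=G_0-G_N+\sum_{t<N}\big(G_{t+1}-(P_bG)(s_t,a_t)\big).$$
The summands are martingale differences of norm at most $8\tau$. Hence $\hat\Sigma\succeq\kappa I/2$, except with probability $2e^{-c'N\kappa^2/\tau^2}$ for an absolute constant $c'>0$.

Now consider one scalar regression. Multiply each coordinate of the first target by $qZ$, so that every target is bounded by $b$. By (A3), the conditional mean of the target is $\theta^\top\psi_t$ for some $\theta$. Its deviation $\omega_t$ from that mean is a martingale difference bounded by $2b$. The least squares error is
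$$\hat\theta-\theta=\hat\Sigma^{-1}\frac1N\sum_{t<N}\psi_t\omega_t .$$
The average has norm at most $\kappa\zeta/4$, except with probability $2e^{-N\kappa^2\zeta^2/(128b^2)}$. In that case $\|\hat\theta-\theta\|\le\zeta/2$.

If all these bounds hold, then (7) holds. A union bound over stages and regressions proves the observation.

*Observation 3: an upper bound on $J^*$.* Put $g=(1-\beta)\max U_\beta$. By Lemma 2,
$$T(\beta U_\beta)-\beta U_\beta=(1-\beta)U_\beta\in[g-\delta,\,g].\tag{9}$$
Lemma 1(i) gives $J^*\le g+\delta$.

*Observation 4: a lower bound on $J(\hat\pi)$.* Suppose that all stages are accurate, and put $U=\beta U_{\bar\jmath}$. By (8), (9) and nonexpansiveness, $TU\ge U+g-7\delta$. Let $\hat p$ be the plan used by $\hat\pi$ at $(s,v)$. By (7) and Lemma 3,
$$B_U(s,v,\hat p)\ge T_{\sigma_{\bar\jmath}}(s,v)-2\zeta\ge TU(s,v)-4\delta\ge U(s,v)+g-11\delta .$$
Lemma 1(ii) now gives $J(\hat\pi)\ge g-11\delta\ge J^*-\epsilon$.

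Lemma 4 with $\rho=\epsilon/12$ gives the memory bound. For fixed $q$, both grids have polynomial size, and (6) can be solved by enumerating its bases. This gives the cost bounds. If the model is known, replace the regressions by exact expectations, rounded to a precision that satisfies (7). ∎

For later use, put $\hat g=(1-\beta)U_{\bar\jmath}(s,v)$ at any one pair $(s,v)$. The algorithm can compute this number. By (8) and (9), $|\hat g-g|\le2\delta$. So, on the event of Theorem 1,
$$J^*\le\hat g+\epsilon,\qquad B_U(s,v,\hat p)\ge U(s,v)+\hat g-2\epsilon,\qquad\|U\|_\infty\le b.\tag{10}$$

### 3.5 Projected Value Functions

The projection in (3) depends on the long-run behaviour of the policy. We enforce its normal equations with a second multiplier, which the policy adjusts as it runs.

⊛ **Assumption (A5).** We have $q=1$ and $\|\phi\|\le1$. Each $L(s,\cdot)$ is 1-Lipschitz and bounded by 1 on all of $\mathbb R$. There is a known $\mu\in(0,1]$ such that, under every policy, $\langle\phi(s_t)\phi(s_t)^\top\rangle_n\succeq\mu I$ for all large $n$.

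**Theorem 2.** *Assume (A2)–(A5) and fix $k$. From one pass over the sample path, one can compute a policy with memory that, with probability at least $1-\alpha$, satisfies*
$$J_\phi(\hat\pi)\ge\sup_\pi J_\phi(\pi)-\epsilon .$$
*The costs are polynomial in $1/\mu$ and the quantities listed in Theorem 1.*

*Proof.* Write $\phi_t=\phi(s_t)$. For large $n$, (A5) gives $\|x_n\|\le\mu^{-1/2}$. For $\|x\|\le\mu^{-1/2}$ and $\|\lambda\|\le1/\mu$, define
$$L_{x,\lambda}(s,v)=L(s,x^\top\phi(s))+\lambda^\top\phi(s)\,(v-x^\top\phi(s)).$$
Let $K=3\mu^{-3/2}$. For $v\in[0,1]$, this function is bounded by $K$ and is $K$-Lipschitz in each of $v,x,\lambda$. Hence $L_{x,\lambda}/K$ satisfies (A1).

The normal equations give $\langle\phi_t(V_t-x^\top\phi_t)\rangle_n=\langle\phi_t\phi_t^\top\rangle_n(x_n-x)$. For every policy and all large $n$, it follows that
$$\langle L(s_t,x_n^\top\phi_t)\rangle_n=\langle L_{x_n,\lambda}(s_t,V_t)\rangle_n\quad\text{for all }\lambda,\tag{11}$$
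$$\langle L(s_t,x_n^\top\phi_t)\rangle_n\ge\min_{\|\lambda\|\le1/\mu}\langle L_{x,\lambda}(s_t,V_t)\rangle_n\quad\text{for all }x.\tag{12}$$
For (12), note that the minimum is at most $\langle L(s_t,x^\top\phi_t)\rangle_n-\|x_n-x\|$.

Take nets of radius $\epsilon'$ in the two balls. Run Algorithm 1 with accuracy $\epsilon'$ for every function $L_{x,\lambda}/K$ in the nets, in parallel on the same path. Divide $\alpha$ among the runs, and suppose that (10) holds for all of them. Let
$$G^*=\max_x\min_\lambda K\hat g(x,\lambda),$$
where both variables range over the nets, and let $\hat x$ attain the maximum.

*Upper bound.* For any policy, choose a subsequence along which $x_n$ converges. Apply (11) and (10) at the net point nearest to the limit. This gives $J_\phi(\pi)\le G^*+O(K\epsilon')$.

*The policy.* It runs in phases of length $n_0=\lceil b/\epsilon'\rceil$. In phase $j$, it restarts the controller for $\hat x$ and the net point nearest to $\lambda_j$, where $\lambda_1=0$. Let $z_j$ be the average of $\phi_t(v_t-\hat x^\top\phi_t)$ over the phase, so that $\|z_j\|\le K$. The next multiplier $\lambda_{j+1}$ is the projection of $\lambda_j-(\epsilon'/K)z_j$ on the ball of radius $1/\mu$.

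*Lower bound.* Define $e_t$ as in (4). It equals the residual of the current plan, except at the last step of a phase, where it is at most 1. Apply (10) and the telescoping in (5) within phase $j$. Given the past, the phase average of
$$L_{\hat x,\lambda_j}(s_t,v_t)-KZe_t$$
has expectation at least $G^*-O(K\epsilon')$.

The projected gradient inequality [15] gives, on every path and for every $\lambda$ in the ball,
$$\frac1M\sum_{j\le M}z_j^\top(\lambda_j-\lambda)\le\frac{K\epsilon'}2+\frac{K}{2\mu^2\epsilon' M}.$$
Therefore, uniformly in $\lambda$,
$$\langle L_{\hat x,\lambda}(s_t,v_t)-KZe_t\rangle_n\ge G^*-O(K\epsilon')-o(1).$$
By (4), the same lower bound holds for $\langle L_{\hat x,\lambda}(s_t,V_t)\rangle_n$. By (12), $J_\phi(\hat\pi)\ge G^*-O(K\epsilon')$.

Take $\epsilon'$ to be a small absolute constant times $\epsilon/K$. For fixed $k$, the nets have polynomial size. ∎

## 4 The Necessity of Memory

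The lower bounds hold even when the model is given. Both use the following form of the PCP and parallel repetition theorems [16, 17].

A *Label Cover* instance consists of a bipartite graph, alphabets $\Lambda_A,\Lambda_B$, and a map $\varrho_e:\Lambda_A\to\Lambda_B$ for each edge $e=(i,j)$. A labelling satisfies $e$ if $\varrho_e$ sends the label of $i$ to the label of $j$. For every $\varsigma>0$, there are fixed alphabets for which it is NP-hard to distinguish the following cases:

- **Yes:** some labelling satisfies every edge.
- **No:** every labelling satisfies at most a fraction $\varsigma$ of the edges.

### 4.1 A Common Construction

Fix a finite set $\Gamma$, and let $h$ range over all maps $\Lambda_B\to\Gamma$, as in the long code [18]. The MDP cycles through five kinds of states.

1. The *root* $o$ stays put with probability $1/2$. Otherwise it moves to the left endpoint $i$ of a uniformly random edge.
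2. At a *left state* $i$, the action is a label $\ell\in\Lambda_A$. The next state is $(e,\ell,h)$, where $e$ is uniform among the edges at $i$ and $h$ is independent and uniform.
3. The *check* $(e,\ell,h)$ has the *symbol* $\omega=h(\varrho_e(\ell))$. It moves to $(j,h)$, where $j$ is the right endpoint of $e$.
4. At a *right state* $(j,h)$, an action is chosen, and the chain moves to one of two exits.
5. The *exits* $o_+,o_-$ return to the root.

Actions can be duplicated so that all states share one action set of constant size. The MDP has polynomial size and is ergodic under every stationary policy of full support.

Every policy reaches the root within four steps, so (A2) holds with $D=8$. Each of the four non-root kinds has long-run frequency $1/6$ under every policy. The symbol of a check is uniform on $\Gamma$, because $h$ is drawn after $\ell$.

Write $\mathbf e_\omega$ for the unit vectors of $\mathbb R^\Gamma$ and $\mathbf 1$ for the all-ones vector.

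**Lemma 5.** *Take a No instance, and let each left state choose its label from an arbitrary distribution. If vectors $f(j,h)\in\mathbb R^\Gamma$ satisfy $\|f(j,h)\|^2\le m$, then*
$$\big|\mathbb E\big[f(j,h)^\top(\mathbf e_\omega-\mathbf 1/|\Gamma|)\big]\big|\le\sqrt{m\varsigma}.$$

*Proof.* For $c\in\Lambda_B$, put $\chi_c(h)=\mathbf e_{h(c)}-\mathbf 1/|\Gamma|$. Under uniform $h$, these vector-valued functions are orthogonal and have norm at most 1. Let $\hat f_j(c)=\mathbb E_h[f(j,h)^\top\chi_c(h)]$. Bessel's inequality gives $\sum_c\hat f_j(c)^2\le m$.

Independently give each $j$ a random label, equal to $c$ with probability at least $\hat f_j(c)^2/m$. Label the left vertices from their given distributions. The expected fraction of satisfied edges is at least $\mathbb E[\hat f_j(\varrho_e(\ell))^2]/m$, and it is at most $\varsigma$. The claim follows from the Cauchy–Schwarz inequality. ∎

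### 4.2 The Memory Exponent Is Optimal

**Theorem 3.** *Fix $q$, a rational $\gamma\in(0,1)$ and an integer $m\ge1$. Put*
$$\epsilon_m=\frac{\gamma(1-\gamma)^2}{6144}\,m^{-2/q}.$$
*Consider tabular problems that satisfy (A1) and (A2) with $D=8$, and in which each $L(s,\cdot)$ is a concave polynomial of degree at most two.*

*(i) There is such a problem in which every controller with $m$ memory states has $J\le J^*-\epsilon_m$.*

*(ii) It is NP-hard to find a controller with $m$ memory states whose objective exceeds $\sup_{\pi\ \mathrm{stationary}}J(\pi)-\epsilon_m$.*

*Proof.* Let $M=\lceil(4m)^{1/q}\rceil\le8m^{1/q}$, $\Gamma=\{1,\dots,M\}^q$ and $\varsigma=1/(16m)$. At a right state, the action is a vector in $\{0,1\}^q$ and is received as the reward. All other rewards are zero, and the two exits are equally likely.

Suppose that the mean reward at a right state, averaged over each future cycle, is $\frac{M+1}{2M}\mathbf 1$. Then the value at the root is a rational vector $v_o$ that depends only on $M$ and $\gamma$. Define the *targets*
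$$w_\omega=(1-\gamma)\,\omega/M+\gamma^2v_o\in[0,1]^q,\qquad\omega\in\Gamma .$$
Set
$$L(s,v)=\begin{cases}w_\omega^\top v-\frac\gamma2\|w_\omega\|^2&\text{at a check with symbol }\omega,\\[2pt]-\frac\gamma2\|v\|^2&\text{at a right state},\\[2pt]0&\text{elsewhere}.\end{cases}$$
This satisfies (A1).

If $s_t$ is a check, then (1) gives $V_t=\gamma\,\mathbb E[V_{t+1}\mid\mathcal F_t]$. Hence, for every policy,
$$\mathbb E[L(s_t,V_t)+L(s_{t+1},V_{t+1})\mid\mathcal F_t]=-\frac\gamma2\,\mathbb E\big[\|V_{t+1}-w_\omega\|^2\mid\mathcal F_t\big].\tag{13}$$
So $J^*\le0$. A controller that remembers $\omega$ for one step and then draws an action with mean $\omega/M$ has $V_{t+1}=w_\omega$. Therefore $J^*=0$ in every instance.

*Yes instances.* Fix a satisfying labelling. Play the label of $i$ at each left state $i$. At $(j,h)$, draw an action with mean $h(c_j)/M$, where $c_j$ is the label of $j$. This policy is stationary. Since $h(c_j)=\omega$ at every check that it visits, it has $J=0$.

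*No instances.* Fix a controller with $m$ memory states. It has at most $m$ distinct values at each right state $(j,h)$. Let $W(j,h)$ be the set of symbols whose targets are at supremum distance less than $(1-\gamma)/(2M)$ from one of these values. Distinct targets are at distance at least $(1-\gamma)/M$, so $|W(j,h)|\le m$.

In each cycle, the label is chosen before $e$ and $h$ are drawn. We may therefore apply Lemma 5 to the indicator vector of $W(j,h)$. This gives
$$\mathbb P(\omega\in W(j,h))\le\frac m{|\Gamma|}+\sqrt{m\varsigma}\le\frac12 .$$
By (13), the expected contribution of each cycle is at most $-\gamma(1-\gamma)^2/(16M^2)$. Checks have frequency $1/6$, so
$$J\le-\frac{\gamma(1-\gamma)^2}{96M^2}\le-\epsilon_m .$$

Any No instance proves (i). The objective of a given controller can be evaluated in polynomial time by linear algebra. An algorithm for (ii) would therefore distinguish the two cases. ∎

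Fix $q$ and $\gamma$. Theorems 1 and 3 give constants $c,C>0$ with the following property, for all small $\epsilon$ and tabular problems with $D=8$. With $C\epsilon^{-q/2}$ memory states, one can come within $\epsilon$ of the best of all policies in polynomial time. With $c\epsilon^{-q/2}$ memory states, it is NP-hard to come within $\epsilon$ of the best stationary policy.

### 4.3 Every Non-affine Performance Function Is Hard

Now let $q=1$, and let $L$ depend only on $v$. If $L$ is affine, then $J(\pi)$ is an affine function of the average reward. An optimal stationary policy can then be found by linear programming [19]. This is the only tractable Lipschitz case unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.** *Fix a Lipschitz function $L:[0,1]\to\mathbb R$ that is not affine, and a rational $\gamma\in(0,1)$. There is $\epsilon_0>0$ such that it is NP-hard to find a stationary policy within $\epsilon_0$ of the best stationary policy for (2). This holds for tabular MDPs with $D=8$. It also holds for (3), with three indicator features and $\mu=1/13$.*

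*Proof.* *Choice of values.* There is a point $v_0\in(0,1)$ such that $L$ is affine on no neighbourhood of $v_0$. A Lipschitz function is the integral of its derivative, which exists almost everywhere. Hence every neighbourhood of $v_0$ contains points of differentiability $v_1,v_2,v_3$ with
$$L'(v_1)\ne L'(v_2),\qquad L(v_3)\ne L(v_2).$$

*The MDP.* Take $\Gamma=\{\pm1\}$ and $\varsigma=1/32$. We will choose a constant $\theta$ and then a small $\delta>0$. At a right state, the action is $a\in\{\pm1\}$, and the next state is $o_\pm$ with probability $(1\pm\theta\delta a)/2$.

Partition the states into three classes: the checks with symbol $+1$, the exit $o_+$, and the rest. Let $u$ equal $v_1$, $v_3$ and $v_2$ on these classes, respectively. Let $\tilde r(s,a)=a$ at right states and $\tilde r=0$ elsewhere. Define
$$r(s,a)=Z\big(u(s)-\gamma\,\mathbb E[u(s')\mid s,a]\big)+\delta\,\tilde r(s,a).$$
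These rewards lie in $[0,1]$ if $v_1,v_2,v_3$ are close enough to $v_0$ and $\delta$ is small.

For every stationary policy, the terms in $u$ telescope, so $V=u+\delta\tilde V$. Here $\tilde V$ is the normalized value for $\tilde r$, and $|\tilde V|\le1$. With $\nu$ the stationary distribution, differentiability gives
$$J=\mathbb E_\nu[L(u)]+\delta\,\mathbb E_\nu[L'(u)\tilde V]+o(\delta).\tag{14}$$
The remainder is uniform over instances and policies.

For the three class indicators as features, projection replaces $\tilde V$ by its mean on each class. Since $L'(u)$ is constant on each class, (14) also holds for $J_\phi$. For small $\delta$, every class has frequency greater than $1/13$ under every policy.

*Evaluation of (14).* Let $y(j,h)\in[-1,1]$ be the mean action at a right state. Let $\bar y$ be its average over a uniform edge and a uniform $h$. The law of the right state does not depend on the policy. Hence $\tilde V(o)=c_1\bar y$, where $c_1$ depends only on $\gamma$. Moreover,
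$$\tilde V(o_\pm)=\gamma c_1\bar y,\qquad\tilde V(e,\ell,h)=\gamma(1-\gamma)\,y(j,h)+\gamma^3c_1\bar y,\qquad\mathbb E_\nu\tilde V=\bar y/6 .$$
The first class has mass $1/12$, and $\nu(o_+)=(1+\theta\delta\bar y)/12$. The indicator of the first class at a check is $(1+\omega)/2$, and $\mathbb E\omega=0$. Substitution gives
$$\mathbb E_\nu[L(u)]=c_0+\frac{\theta\delta\bar y}{12}\big(L(v_3)-L(v_2)\big),$$
$$\mathbb E_\nu[L'(u)\tilde V]=c_2\bar y+c_3\,\mathbb E[\omega\,y(j,h)]+O(|\theta|\delta),$$
where
$$c_3=\frac{\gamma(1-\gamma)}{12}\big(L'(v_1)-L'(v_2)\big)\ne0 .$$
The constants $c_0,c_2,c_3$ do not depend on $\theta$, $\delta$, the instance or the policy. Choose $\theta=-12c_2/(L(v_3)-L(v_2))$. The terms in $\bar y$ cancel, leaving
$$J=c_0+\delta c_3\,\mathbb E[\omega\,y(j,h)]+o(\delta).\tag{15}$$

Fix $\delta$ so that the remainder is at most $\delta|c_3|/16$. Both objectives depend continuously on $v_1,v_2,v_3,\theta,\delta$, uniformly over instances and policies. We may therefore replace these five constants in the MDP by nearby rationals. We do so while keeping the error in (15), written with the original constants, at most $\delta|c_3|/8$.

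*The gap.* In a Yes instance, play a satisfying labelling at the left states and put $y(j,h)=\operatorname{sign}(c_3)\,h(c_j)$. Then $c_3\,\mathbb E[\omega y]=|c_3|$. By (15), every stationary policy within $\epsilon_0=\delta|c_3|/4$ of the best one has $|\mathbb E[\omega y]|\ge1/2$.

In a No instance, apply Lemma 5 with $f(j,h)=y(j,h)(\mathbf e_{+1}-\mathbf e_{-1})$ and $m=2$. Every stationary policy has $|\mathbb E[\omega y]|\le1/4$.

Computing $\mathbb E[\omega y]$ for the returned policy distinguishes the two cases. ∎

**Remark.** Theorem 4 covers the function $L(v)=v^2$ used in the experiments of [1]. It also covers Gibbs policies with tabular features and a sufficiently large fixed bound on each weight, after decreasing $\epsilon_0$. Such policies approximate the policy used in the Yes case uniformly over instances.

## 5 Conclusion

Maximizing a non-affine Lipschitz function of the value function is NP-hard over stationary policies. Under (A1)–(A4), a controller with memory approximates the global optimum at polynomial cost, using one pass over a path of a given behaviour policy. For fixed $q$ and $\gamma$, the number of memory states needed for accuracy $\epsilon$ is of order $\epsilon^{-q/2}$ in the worst case.

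Several limitations remain. Our costs avoid the number of states only through the linear structure in (A3). We have not optimized the polynomial in Theorem 1, and the upper and lower memory bounds do not match in their dependence on $\gamma$. The cost in Theorem 2 is exponential in the number of prediction features, and that theorem gives no optimal memory bound.
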